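# The minimax working matrix for optimal subsampling in the marginal model

Claude

*Autonomous unpublished manuscript*

## Abstract

With full data, the true correlation matrix is the best working matrix for generalized estimating equations. We ask whether this survives optimal subsampling, and show that it does not. Put $\Lambda(x)=(1+\sqrt x)^2/4$. When a fraction $f$ of the subjects is retained, the worst-case variance inflation caused by using the true correlation is exactly $\Lambda(1/f)$, which is unbounded as $f\to0$. We replace the correlation by a scatter matrix of the residuals. For $n$ visits per subject, this matrix comes within the factor $\Lambda(n)$ of the joint optimum over all linear estimating equations and all subsampling probabilities. Scalar subject weights are needed in general, but not when the subjects share a design matrix. In that case, for $f\le1/n$, no working matrix determined by the residual distribution has a better guarantee, even for binary responses. We also characterize the distributions for which the true correlation remains optimal under a shared design. With normal covariates and normal errors, we prove that it pays to overstate the correlation.

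## 1 Introduction

Optimal subsampling fits a model to a small subsample whose selection probabilities minimize an asymptotic variance. Wang, Zhu and Ma (2018) derived such probabilities for logistic regression. Ting and Brochu (2018) expressed them through the norm of the influence function. Yu et al. (2022) treated Poisson subsampling, and Imberg et al. (2023) treated general optimality criteria.

For longitudinal data, Wang, Wang and Ravishanker (2023) studied linear models. Han and Fu (2023) obtained optimal probabilities for the generalized estimating equations (GEE) of Liang and Zeger (1986). Li, Zhang and Yuan (2025) allowed Poisson subsampling and a growing dimension. Shan, Wang and Wang (2026) developed weighted and unweighted estimators for response-free sampling. In these GEE methods, the working correlation is specified first and the probabilities are then optimized for it.

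This leaves open which working matrix one should aim for. Under the probabilities of Han and Fu, the asymptotic variance is the squared *first* absolute moment of the influence function, while the true correlation minimizes the *second* moment. For example, take two binary visits with means $1/2$, correlation $1/2$, covariate values $(1,0)$ and standardized residuals $e^{(1)},e^{(2)}$. The true correlation gives the estimating function $e^{(1)}-e^{(2)}/2$, with mean absolute value $3/4$. The function $e^{(1)}-e^{(2)}$ has the same expected derivative and mean absolute value $1/2$. After optimal subsampling, the correctly specified GEE has $9/4$ times the variance of its competitor.

We determine the worst case of this loss and construct a working matrix with the best possible guarantee. With five visits and a sampling fraction of 3%, the worst-case factor falls from $11.47$ to $2.62$.

For *given* probabilities, the best linear estimating equation uses the inverse-probability-weighted residual covariance; see Chamberlain (1987), Robins et al. (1994) and Kim and Skinner (2013). Our benchmark optimizes over the probabilities as well. Schildcrout and Heagerty (2008) recognized the value of sampling subjects whose binary responses vary. Young and Shah (2024) chose working covariances by minimizing a full-data sandwich variance. We know of no earlier sharp bound for the joint problem.

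Several of our tools are classical. At $f=0$ our matrix describes the $L_1$ position of Lewis (1978), and it is a scatter M-functional in the sense of Maronna (1976). The contraction argument is adapted from Cohen and Peng (2015), and the trace inequality is of the type of Kiefer and Wolfowitz (1960). The reflection in Lemma A.1 is the device behind the inequality of Buzano (1974).

Section 2 introduces the model and the criterion. Section 3 gives the main results and an algorithm. Section 4 contains exact calculations for continuous and binary data, and Section 5 concludes. The proofs are in the Appendix.

## 2 The marginal model

Let $(X_i,Y_i)$, $i=1,\dots,m$, be independent copies of $(X,Y)$. Each subject has $n\ge2$ visits, and
$$
E(y_{ij}\mid X_i)=\mu_{ij}=g(x_{ij}^T\beta_0),\qquad \operatorname{var}(y_{ij}\mid X_i)=\nu(\mu_{ij}),\qquad \beta_0\in\mathbb R^p .
$$
The dispersion is absorbed in $\nu$, and $n,p$ are fixed. With $A_i=\operatorname{diag}\{\nu(\mu_{ij})\}$, put
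$$
e_i(\beta)=A_i^{-1/2}(Y_i-\mu_i),\qquad Z_i(\beta)=A_i^{-1/2}\,\partial\mu_i/\partial\beta^T .
$$
We write $e,Z$ for their values at $\beta_0$ for a generic subject. The true correlation matrix is $R=E(ee^T\mid X)$.

A *working matrix* is a symmetric matrix $W(X)$ with eigenvalues bounded away from $0$ and $\infty$. Its diagonal need not be constant. A *linear estimating function* is $B(X)e$, where $B$ is a $p\times n$ matrix in
$$
\mathcal B=\{B:\ E\|B\|^2<\infty,\ E(BZ)=I_p\}.
$$
The GEE corresponds to $B_W=H^{-1}Z^TW^{-1}$, where $H=E(Z^TW^{-1}Z)$.

Let $r$ be the expected subsample size, and let $r/m\to f\in[0,1)$. Subject $i$ is selected $rq(X_i,Y_i)/m$ times on average, where the *intensity* $q$ belongs to
$$
\mathcal Q_f=\{q:\ 0\le q\le1/f,\ Eq=1\}.
$$
We use the conventions $1/0=\infty$ and $0/0=0$. For a square-integrable matrix function $C(X)$ with $n$ columns, define
$$
N_f(C)^2=\inf_{q\in\mathcal Q_f}E\frac{\|Ce\|^2}{q}.
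$$
For a vector $a$ we write $N_f(a)$ for $N_f(a^T)$. By the Cauchy–Schwarz inequality,
$$
N_f(C)\ge N_0(C)=E\|Ce\|, \tag{1}
$$
and the infimum at $f=0$ is attained by $q\propto\|Ce\|$.

Fix a nonzero matrix $L$ with $p$ columns, so that $L\beta_0$ is the parameter of interest. We compare
$$
\mathcal V_f(W)=N_f(LB_W)^2\qquad\text{with}\qquad \mathcal V_f^*=\inf_{B\in\mathcal B}N_f(LB)^2 .
$$
Every estimating equation thus receives its own optimal probabilities. For $f=0$ and $L=I_p$, those of $B_W$ are the population version of the mVc probabilities of Han and Fu.

The design is *common* if $X$ is nonrandom. For a distribution $P$ of $e$ and a constant $W$, the worst-case loss over common designs is
$$
\ell_f(W,P)=\sup_{p,Z,L}\ \mathcal V_f(W)/\mathcal V_f^*,
$$
where $Z$ ranges over the $n\times p$ matrices of rank $p$. In logistic regression with $\beta_0=0$, we have $e=2Y-\mathbf 1$ and $Z=X/2$. Hence every such $Z$ occurs for binary data with means $1/2$.

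## 3 The minimax working matrix

### 3.1 The subsample estimator and its limit

We use the following conditions.

(i) $E\|Z\|^2<\infty$, and $E(Z^TZ)$ is positive definite.

(ii) $\operatorname{pr}(e=0)=0$, and there is $c>0$ such that $E(|a^Te|\mid X)\ge c\|a\|$ for all $a\in\mathbb R^n$.

(iii) The function $g$ is twice continuously differentiable, and $\nu$ is positive and continuously differentiable. Near $\beta_0$, the derivatives of $e(\beta)$, $Z(\beta)\otimes e(\beta)$ and $Z(\beta)\otimes Z(\beta)$ are bounded by an integrable variable.

Conditions (i) and (ii) are assumed throughout. They exclude degeneracy and make $R$ a working matrix. None of our efficiency bounds depends on $c$. Condition (iii) is needed only for Theorem 3.1 and Corollary 3.7.

Let $\hat q_i$ be estimated intensities. Subject $i$ is retained independently with probability $r\hat q_i/m\le1$. When $f=0$, we also allow $r$ draws with replacement, with probabilities $\hat q_i/m$ summing to one. If subject $i$ is selected $\xi_i$ times, the weighted GEE is
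$$
U(\beta)=\frac1r\sum_{i=1}^m\frac{\xi_i}{\hat q_i}Z_i(\beta)^T\hat W(X_i)^{-1}e_i(\beta)=0. \tag{2}
$$

**Theorem 3.1.** *Assume (i)–(iii), $r\to\infty$ and $r/m\to f$. Let $\hat W$ be computed from an independent pilot sample. Let $\hat q_i\ge\delta>0$ be functions of the pilot and the full data. Suppose that, for a working matrix $W$ and some $q\in\mathcal Q_f$ with $q\ge\delta$,*
$$
\sup_x\|\hat W(x)-W(x)\|=o_p(1),\qquad \frac1m\sum_{i=1}^m|\hat q_i-q(X_i,Y_i)|=o_p(1).
$$
*Then, with probability tending to one, (2) has a root $\tilde\beta_r$ such that*
$$
\sqrt r(\tilde\beta_r-\beta_0)\to\mathcal N\{0,\ E(B_Wee^TB_W^T/q)\}\quad\text{in distribution.}
$$

This result is of a standard type, and we include it to justify the criterion $\mathcal V_f$. We center at $\beta_0$ because the full-data estimator itself changes with $W$.

### 3.2 The loss from using the true correlation

**Theorem 3.2.**

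*(a) For $0<f<1$, every design and every $L$,*
$$
\mathcal V_f(R)\le\Lambda(1/f)\,\mathcal V_f^* .
$$

*(b) Let $P$ be the residual distribution of binary responses with means $1/2$, and put $\theta=\operatorname{pr}(y_{i1}\ne y_{i2})$. Then $\ell_f(R,P)\ge\Lambda(1/\theta)$ for $0\le f\le\theta$.*

*Consequently, for every $n\ge2$, $\sup_P\ell_f(R,P)$ equals $\Lambda(1/f)$ if $f>0$, and is infinite if $f=0$.*

A correctly specified GEE can therefore lose a factor of about $m/(4r)$, even with bounded responses and two visits.

### 3.3 A working matrix with the best guarantee

The next theorem defines the proposed matrix. The symbol $\preceq$ denotes the positive semidefinite order.

**Theorem 3.3.** *Let $e$ be almost surely nonzero, with a finite positive definite second-moment matrix, and let $0\le t<1$. There is a unique positive definite matrix $G_t$ such that, for some $\tau>0$,*
$$
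G_t=E\frac{ee^T}{q_t(e)},\qquad q_t(e)=\min\{1/t,\ \tau(e^TG_t^{-1}e)^{1/2}\},\qquad Eq_t=1. \tag{3}
$$
*Whenever $q\in\mathcal Q_t$ and $\Omega_q=E(ee^T/q)$ is finite,*
$$
\operatorname{tr}(G_t\Omega_q^{-1})\le n,\qquad\text{and hence}\qquad G_t\preceq n\,\Omega_q. \tag{4}
$$
*For $t=0$, equation (3) is equivalent to*
$$
G_0=\sqrt n\,E\frac{ee^T}{(e^TG_0^{-1}e)^{1/2}}. \tag{5}
$$

By uniqueness, $G_t$ is equivariant under invertible linear maps of $e$. It is therefore proportional to $R$ for elliptical errors, and exchangeable for exchangeable errors.

Write $G_t(X)$ for this matrix under the conditional distribution of $e$ given $X$. Call $q\in\mathcal Q_f$ *regular* if $\inf q>0$ and $\sup q<1/f$. An *allocation* is a regular intensity $b(X)$ that depends only on $X$. For an allocation $b$, put
$$
W_b(X)=G_{fb(X)}(X)/b(X).
$$
At $f=0$, this is the matrix $G_0(X)$ used with the scalar subject weight $b(X)$.

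**Theorem 3.4.** *Let $0\le f<1$, let $B\in\mathcal B$, and let $q\in\mathcal Q_f$ be regular. With $b=E(q\mid X)$,*
$$
\mathcal V_f(W_b)\le\Lambda(n)\,E\frac{\|LBe\|^2}{q}.
$$
*Consequently $\inf_b\mathcal V_f(W_b)\le\Lambda(n)\mathcal V_f^*$ for every design and every $L$. In particular, $\ell_f(G_f,P)\le\Lambda(n)$ for every $P$.*

The factor does not depend on $p$, on the sampling fraction, or on the residual distribution. The next theorem shows that it is the best possible for $f\le1/n$.

**Theorem 3.5.** *Put $k=\max(1,\lceil nf\rceil)$. Then*
$$
\Lambda(n/k)\ \le\ \sup_P\inf_W\ell_f(W,P)\ \le\ \Lambda\{\min(n,1/f)\}.
$$
*The lower bound holds already for binary responses that change value at most once. If $f\le1/n$, or if $nf$ is an integer, then*
$$
\sup_P\inf_W\ell_f(W,P)=\frac14\Big(1+\sqrt{\min(n,1/f)}\Big)^2 .
$$

The sampling fraction $1/n$ is thus a threshold. Below it, $G_f$ attains the minimax value and the true correlation does not. At $f=1/n,2/n,\dots$, the true correlation attains it.

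The loss can also be described for each individual distribution. Define
$$
d(W,P)=\frac{\max\{E|a^Te|:\ a^TWa=1\}}{\min\{E|a^Te|:\ a^TWa=1\}}.
$$

**Theorem 3.6.** *With $d=d(W,P)$,*
$$
d^2/4\le\ell_0(W,P)\le(1+d)^2/4 .
$$
*Moreover, $\ell_0(W,P)=1$ if and only if $d=1$. In particular, at $f=0$ the true correlation is optimal for all common designs if and only if $E|a^Te|/\operatorname{sd}(a^Te)$ is the same for all $a\ne0$.*

Normal and multivariate $t$ errors satisfy this condition. By Theorem 3.2(b), binary responses with means $1/2$ never do. If every $a^Te$ has kurtosis at most $\kappa$, Hölder's inequality gives $d(R,P)^2\le\kappa$, and so $\ell_0(R,P)\le\Lambda(\kappa)$.

**Remark 1.** The subject weights in Theorem 3.4 cannot be dropped for arbitrary designs. Let $W$ be any constant matrix, $p=L=1$ and $Z=\zeta z$ for a fixed $z\ne0$. Here $\zeta$ is independent of $e$, equals $M>1$ with probability $M^{-2}$, and equals $1$ otherwise. With $a=W^{-1}z/(z^TW^{-1}z)$,
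$$
N_0(B_W)=N_0(a)E\zeta/E\zeta^2\ge N_0(a)/2 .
$$
The competitor $B=M\,1(\zeta=M)a^T$ has $N_0(B)=N_0(a)/M$, so the loss is at least $M^2/4$.

**Remark 2.** The best allocation depends on the design and on $L$. At $f=0$, one can choose it by minimizing the classical convex design criterion
$$
\Phi(b)=\operatorname{tr}\big[L\{E(bZ^TG_0^{-1}Z)\}^{-1}L^T\big].
$$
The proof of Theorem 3.4 gives $\mathcal V_0(W_b)\le\Phi(b)$ and $\inf_b\Phi(b)\le n\mathcal V_0^*$. This simpler choice thus guarantees the factor $n$ in place of $\Lambda(n)$.

For $f=0$, the method only changes how the pilot residuals are summarized.

> **Algorithm 1.** Fix $0<\delta<1$ and an allocation $b$. For a common design, $b=1$.
>
> **Step 1.** Set aside $r_0$ pilot subjects. Compute a consistent estimate $\hat\beta_0$ from them. Write $\hat e_i=e_i(\hat\beta_0)$ and $\hat Z_i=Z_i(\hat\beta_0)$.
>
> **Step 2.** Starting from $I_n$, iterate
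> $$G\leftarrow\frac{\sqrt n}{r_0}\sum_{\text{pilot}}\frac{\hat e_i\hat e_i^T}{(\hat e_i^TG^{-1}\hat e_i)^{1/2}}$$
> to its limit $\hat G$. Put $\hat W=\hat G/b$, and let $\hat H$ be the pilot average of $\hat Z_i^T\hat W(X_i)^{-1}\hat Z_i$.
>
> **Step 3.** Compute $t_i=\|L\hat H^{-1}\hat Z_i^T\hat W(X_i)^{-1}\hat e_i\|$ for $i=1,\dots,m$, and their mean $\bar t$. Put $\hat q_i=\delta+(1-\delta)t_i/\bar t$.
>
> **Step 4.** Draw $r$ subjects with replacement with probabilities $\hat q_i/m$, and solve (2).

Each iteration in Step 2 costs $O(r_0n^2+n^3)$ operations. It at least halves the distance to $\hat G$ in the metric of Section A.4.

**Corollary 3.7.** *Assume (i)–(iii), and let $e$ be independent of $X$. If $r_0,r\to\infty$ and $r/m\to0$, then Theorem 3.1 applies to Algorithm 1 with $W=W_b$. The limiting covariance $V$ satisfies*
$$
\operatorname{tr}(LVL^T)\le\mathcal V_0(W_b)/(1-\delta).
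$$
*For a common design, this is at most $\Lambda(n)\mathcal V_0^*/(1-\delta)$.*

## 4 Exact efficiency studies

We now take $f=0$, constant working matrices and no subject weights, as in the algorithm of Han and Fu.

**Case 1 (normal covariates).** The following theorem covers the linear model with normal or $t_3$ errors, of the kind used in their simulations.

**Theorem 4.1.** *Let the rows of $Z$ be independent $\mathcal N(0,\Sigma)$ vectors, independent of $e$. Then*
$$
\mathcal V_0(W)=c_L\left(\frac{E\|W^{-1}e\|}{\operatorname{tr}W^{-1}}\right)^2, \tag{6}
$$
*where $c_L>0$ depends only on $L$ and $\Sigma$.*

*(a) For every residual distribution, $\mathcal V_0(G_0)\le\Lambda(n)\inf_W\mathcal V_0(W)$, where the infimum is over constant matrices.*

*(b) Let $e=\eta R^{1/2}z$, where $z\sim\mathcal N(0,I_n)$ and $\eta>0$ is independent of $z$. The minimizer of (6) is unique up to scale, and it is diagonal in an eigenbasis of $R$. Its eigenvalues $w_j$ and the corresponding eigenvalues $\lambda_j$ of $R$ satisfy*
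$$
\lambda_i<\lambda_j\quad\Longrightarrow\quad w_i/w_j<\lambda_i/\lambda_j .
$$
*Hence $R$ is optimal only when $R=I_n$.*

*(c) In the setting of (b), if $R$ has no zero entry, then $R$ is not optimal even among correlation matrices. If $R$ is exchangeable with parameter $\rho>0$, the minimizer is exchangeable with a parameter greater than $\rho$.*

In particular, a correctly specified AR(1) working correlation can be improved whenever its parameter is nonzero. This is consistent with Theorem 3.6, which concerns common designs.

**Case 2 (binary pairs).** Let $n=2$, with means $1/2$ and correlation $\rho\in[0,1)$. Then $e=\pm(1,1)^T$ with probability $(1+\rho)/2$, and $e=\pm(1,-1)^T$ otherwise. Substitution in (5) shows that $G_0$ has eigenvalues $(1\pm\rho)^2$ along these two directions. Thus $G_0=R^2$, which corresponds to the working correlation
$$
\alpha_0=\frac{2\rho}{1+\rho^2}.
$$
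The rule doubles Fisher's $z$-transform of $\rho$.

Let $W$ have unit diagonal and off-diagonal entry $\alpha$. With normal covariates, (6) gives $\mathcal V_0(W)\propto(1-\alpha\rho)^2$. Replacing $\rho$ by $\alpha_0$ therefore divides the variance by $(1+\rho^2)^2$.

For common designs, put $x=(1+\rho)(a_1+a_2)/2$ and $y=(1-\rho)(a_1-a_2)/2$. Then
$$
N_0(a)=|x|+|y|,\qquad a^TWa\propto x^2+\omega y^2,\qquad \omega=\frac{(1-\alpha)(1+\rho)^2}{(1+\alpha)(1-\rho)^2}.
$$
Hence $d^2=1+\max(\omega,1/\omega)$. Both extrema defining $d$ are attained in the quadrant $x,y\ge0$, where $N_0$ is additive. Lemma A.2 and Theorem 3.6 then give $\ell_0(W,P)=\Lambda(d^2)$. Table 1 evaluates this formula.

**Table 1.** Worst-case variance inflation for binary pairs under a common design.

| $\rho$ | Independence | True correlation | $G_0$ |
|---|---|---|---|
| 0.50 | 4.33 | 2.25 | 1.46 |
| 0.80 | 25.3 | 4.33 | 1.46 |
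| 0.90 | 100.3 | 7.49 | 1.46 |
| 0.98 | 2500 | 30.25 | 1.46 |

## 5 Conclusions

Once the subsampling probabilities are optimized, specifying the correlation correctly no longer ensures efficiency. For sampling fractions below $1/n$, the matrix defined by (3) lowers the worst-case loss from $\Lambda(1/f)$ to the minimax value $\Lambda(n)$. This is a worst-case guarantee, and we do not claim an improvement for every distribution and design. The comparison covers inverse-probability-weighted linear estimating equations. It does not cover estimators that also use totals over the unselected subjects.

Three problems remain. One is the exact minimax value when $nf>1$ is not an integer. Another is an efficient way to compute an allocation attaining $\Lambda(n)$. The third is the estimation of $G_t(X)$ when the residual distribution varies with continuous covariates.

## Appendix: Proofs

### A.1 Proof of Theorem 3.1

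Put $\psi=Z^TW^{-1}e$, $\psi_i=Z_i^T\hat W(X_i)^{-1}e_i$ and $\bar\psi=m^{-1}\sum\psi_i$. We may work on a pilot event, of probability tending to one, on which $\hat W^{-1}$ is bounded by a fixed constant. Then $\|\psi_i\|\le C\|Z_i\|\|e_i\|$, which is square integrable because $E(\|e\|^2\mid X)=n$.

By Chebyshev's inequality given the pilot, replacing $\hat W$ by $W$ changes $\bar\psi$ by $o_p(m^{-1/2})$. Hence $\sqrt r\,\bar\psi\to\mathcal N(0,fE\psi\psi^T)$.

Given the pilot and the full data, $\sqrt r\{U(\beta_0)-\bar\psi\}$ is a sum of independent centered vectors. Under the two sampling schemes its covariance is, respectively,
$$
\frac1m\sum\Big(\frac1{\hat q_i}-\frac rm\Big)\psi_i\psi_i^T\qquad\text{and}\qquad\frac1m\sum\frac{\psi_i\psi_i^T}{\hat q_i}-\bar\psi\bar\psi^T .
$$
Since $|1/\hat q_i-1/q|\le\min(\delta^{-1},\delta^{-2}|\hat q_i-q|)$, truncation shows that this covariance tends in probability to $E\{(1/q-f)\psi\psi^T\}$. The Lindeberg condition follows from
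$$
\frac1{\delta m}\sum\|\psi_i\|^2\,1(\|\psi_i\|>\epsilon\delta\sqrt r)=o_p(1)\qquad(\epsilon>0).
$$
Combining the two limits through conditional characteristic functions gives $\sqrt r\,U(\beta_0)\to\mathcal N\{0,E(\psi\psi^T/q)\}$.

For any integrable $h$, we have $r^{-1}\sum\xi_ih(X_i,Y_i)/\hat q_i\to Eh$ in probability. Indeed, the conditional mean is the full-data average, the conditional variance is at most $\sup h^2/(r\delta)$ for bounded $h$, and truncation gives the general case.

Apply this to the derivative of $Z(\beta)^TW^{-1}e(\beta)$ at $\beta_0$, whose mean is $-H$. Apply it also to the modulus of continuity of that derivative and to the envelope in (iii). It follows that $\partial U/\partial\beta^T\to-H$ in probability, uniformly on the ball $\|\beta-\beta_0\|\le r^{-1/4}$.

With probability tending to one, $\beta\mapsto\beta+H^{-1}U(\beta)$ is therefore a contraction of this ball. Its fixed point satisfies $\sqrt r(\tilde\beta_r-\beta_0)=H^{-1}\sqrt r\,U(\beta_0)+o_p(1)$. ∎

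### A.2 Two lemmas

Write $\|C\|_W^2=E\operatorname{tr}(CWC^T)$.

**Lemma A.1.**

*(a) $N_f$ is a seminorm. Its defining infimum is unchanged if $q$ is required to be regular.*

*(b) Suppose that $N_f(C)\le\|C\|_W$ for all $C$. Then, for every $B\in\mathcal B$,*
$$
N_f(LB_W)\le\tfrac12\{N_f(LB)+\|LB\|_W\}.
$$

*Proof.* (a) Homogeneity is clear. The set $\mathcal Q_f$ is convex, and for $0<s<1$,
$$
\frac{\|(C_1+C_2)e\|^2}{sq+(1-s)q'}\le\frac{\|C_1e\|^2}{sq}+\frac{\|C_2e\|^2}{(1-s)q'}.
$$
Taking expectations and minimizing over $q,q'$ and $s$ gives the triangle inequality.

Given $q\in\mathcal Q_f$, put $q^\epsilon=(1-\epsilon)\min(q,1/\epsilon)+c_\epsilon$, where the constant $c_\epsilon\ge\epsilon$ makes the mean equal to one. For small $\epsilon$ this intensity is regular, and $1/q^\epsilon\le(1/q+\epsilon)/(1-\epsilon)$. Since $E\|Ce\|^2<\infty$, letting $\epsilon\to0$ proves the second claim.

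(b) We have
$$
E\{(B-B_W)WB_W^T\}=E\{(B-B_W)Z\}H^{-1}=0. \tag{7}
$$
The reflection $B'=2B_W-B$ therefore satisfies $\|LB'\|_W=\|LB\|_W$. By (a),
$$
2N_f(LB_W)\le N_f(LB)+N_f(LB')\le N_f(LB)+\|LB\|_W .\qquad∎
$$

**Lemma A.2.** *If $W$ is constant and $u^TWu=v^TWv>0$, then*
$$
\ell_f(W,P)^{1/2}\ge\frac{N_f(u+v)}{2N_f(u)}.
$$

*Proof.* We may assume $u+v\ne0$. Take $p=L=1$ and $Z=W(u+v)$. Then $H=(u+v)^TW(u+v)=2u^TZ$. Thus $B_W=(u+v)^T/H$, while $2u^T/H$ belongs to $\mathcal B$. ∎

### A.3 Proof of Theorem 3.2

(a) The choice $q=1$ gives $N_f(C)\le\|C\|_R$. The constraint $q\le1/f$ gives $\|C\|_R\le f^{-1/2}N_f(C)$. Now apply Lemma A.1(b) and take the infimum over $B$.

(b) Define $u$ and $v$ by
$$
u^Te=\frac{e^{(1)}-e^{(2)}}{2\sqrt\theta},\qquad v^Te=e^{(1)}.
$$
Both variables have variance one. The intensity $q=1(e^{(1)}\ne e^{(2)})/\theta$ lies in $\mathcal Q_f$ and gives $N_f(u)\le\sqrt\theta$. The two variables never have opposite signs, so (1) gives $N_f(u+v)\ge\sqrt\theta+1$. Lemma A.2 yields $\ell_f(R,P)\ge\Lambda(1/\theta)$.

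For the last assertion, take $\theta=f$ if $f>0$, and let $\theta\to0$ if $f=0$. The remaining visits may be independent fair coins. ∎

### A.4 Proof of Theorem 3.3

*Existence.* For $\tau>0$ and positive definite $G$, put
$$
q_{\tau,G}=\min\{1/t,\ \tau(e^TG^{-1}e)^{1/2}\},\qquad T_\tau(G)=E(ee^T/q_{\tau,G}).
$$
The matrix $T_\tau(G)$ is finite and positive definite. If $G\preceq\kappa G'$ with $\kappa\ge1$, then $q_{\tau,G}\ge\kappa^{-1/2}q_{\tau,G'}$, and hence $T_\tau(G)\preceq\kappa^{1/2}T_\tau(G')$. So $T_\tau$ preserves order, and it is a contraction with ratio $1/2$ in the complete Thompson metric
$$
\Delta(G,G')=\log\min\{\kappa\ge1:\ G\preceq\kappa G',\ G'\preceq\kappa G\}.
$$
Let $G(\tau)$ be its unique fixed point.

Since $\Delta\{T_\tau(G),T_{\tau'}(G)\}\le|\log(\tau/\tau')|$, we get $\Delta\{G(\tau),G(\tau')\}\le2|\log(\tau/\tau')|$. Since $T_\tau(G)$ is nonincreasing in $\tau$, so are its iterates and their limit $G(\tau)$.

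Thus $q_{\tau,G(\tau)}$ is continuous and nondecreasing in $\tau$. Comparison with $q_{\tau,G(1)}$ shows that it tends to $0$ as $\tau\to0$ and to $1/t>1$ as $\tau\to\infty$. By dominated and monotone convergence, its mean equals one for some $\tau$. This gives (3).

*The inequality (4).* Take any solution $G$ of (3), and put $w=e/q_t$. Then $E(we^T)=G$. The second-moment matrix of $(\sqrt q\,w,\ e/\sqrt q)$ is positive semidefinite, so its Schur complement gives
$$
G\Omega_q^{-1}G\preceq E(q\,ww^T).
$$
With $h=w^TG^{-1}w$, it follows that $\operatorname{tr}(G\Omega_q^{-1})\le E(qh)$.

Now $h\ge\tau^{-2}$, with equality unless $q_t=1/t$. Hence $(q-q_t)(h-\tau^{-2})\le0$. Since $Eq=Eq_t$,
$$
E(qh)\le E(q_th)=\operatorname{tr}(G^{-1}G)=n .
$$

*Uniqueness.* Two solutions $G,G'$ satisfy $\operatorname{tr}(GG'^{-1})+\operatorname{tr}(G'G^{-1})\le2n$ by (4). Since $x+1/x>2$ for positive $x\ne1$, they are equal.

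Finally, if $t=0$ and $G=G(\tau)$, then $h=\tau^{-2}$ and $E(q_{\tau,G}h)=n$. So $Eq_{\tau,G}=1$ exactly when $\tau=n^{-1/2}$, which is (5). ∎

### A.5 Proof of Theorem 3.4

The matrix $G_t(x)$ is measurable in $(t,x)$. Indeed, $G(\tau)$ is a limit of measurable iterates and is continuous in $\tau$, and the smallest $\tau$ solving (3) is an infimum over rational values.

By (ii), the Cauchy–Schwarz inequality and (4) with $q=1$,
$$
c^2I_n\preceq G_t(X)\preceq nR\preceq n^2I_n .
$$
Hence $W_b$ is a working matrix.

Put $q^\circ=b(X)\,q_{fb(X)}(e)$, where $q_t$ is computed from the conditional distribution given $X$. Then $q^\circ\in\mathcal Q_f$ and $E(ee^T/q^\circ\mid X)=W_b$. Therefore
$$
N_f(C)\le\|C\|_{W_b}\qquad\text{for all }C. \tag{8}
$$

Given $X$, the function $q/b$ has mean one and is at most $1/(fb)$. By (4), $W_b\preceq nE(ee^T/q\mid X)$. Thus, with $Q=E(\|LBe\|^2/q)$,
$$
\|LB\|_{W_b}^2\le nQ. \tag{9}
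$$
Also $N_f(LB)^2\le Q$. Lemma A.1(b) gives
$$
N_f(LB_{W_b})\le\tfrac12(1+\sqrt n)\sqrt Q,
$$
which is the first claim. The second follows from Lemma A.1(a) by taking the infimum over $B$ and regular $q$. For a common design the only allocation is $b=1$, which gives the third.

For Remark 2, note that $\Phi(b)=\|LB_{W_b}\|_{W_b}^2$. This is at least $\mathcal V_0(W_b)$ by (8). It is at most $\|LB\|_{W_b}^2\le nQ$ by (7) and (9). ∎

### A.6 Proof of Theorem 3.5

The upper bound follows from Theorems 3.2(a) and 3.4.

For the lower bound, let $s_j\in\{-1,1\}^n$ have its first $j$ entries equal to $1$ and the others equal to $-1$. The vectors $s_1,\dots,s_n$ form a basis. Let $P$ be uniform on the $2n$ vectors $\pm s_j$. In the coordinates $\hat a_j=a^Ts_j$,
$$
N_0(a)=\frac1n\sum_{j=1}^n|\hat a_j| .
$$

Fix any $W$. Take independent uniform signs $\sigma_1,\dots,\sigma_n$ and an independent uniform $k$-element subset $I$ of $\{1,\dots,n\}$. Define $u$ and $w$ by $\hat u_j=\sigma_j1(j\in I)$ and $\hat w_j=\sigma_j$. The cross terms have mean zero, so
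$$
E(u^TWu)=\frac kn\,E(w^TWw).
$$
Fix a realization with $u^TWu\ge(k/n)w^TWw$. Choose $\gamma>0$ so that $v=\gamma w$ satisfies $v^TWv=u^TWu$. Then $\gamma\ge\sqrt{k/n}$.

The intensity equal to $n/k$ on $\{\pm s_j:j\in I\}$ and to zero elsewhere lies in $\mathcal Q_f$. It gives $N_f(u)\le k/n$. On the other hand, $N_f(u+v)\ge N_0(u+v)=k/n+\gamma$. By Lemma A.2,
$$
\ell_f(W,P)^{1/2}\ge\frac{1+\gamma n/k}2\ge\frac{1+\sqrt{n/k}}2 .\qquad∎
$$

### A.7 Proof of Theorem 3.6

*Upper bound.* Fix a common design and $B\in\mathcal B$. Put $C=LB$ and $C'=L(2B_W-B)$. By (7), $C'WC'^T=CWC^T$. Hence $N_0(C'^Tz)\le d\,N_0(C^Tz)$ for every vector $z$.

Average over a standard normal $z$, using $E_z|z^Ty|=\sqrt{2/\pi}\,\|y\|$. This gives $N_0(C')\le d\,N_0(C)$. Therefore $N_0(LB_W)\le(1+d)N_0(LB)/2$.

*Lower bound.* Use the inner product $\langle x,y\rangle=x^TWy$. Let $u$ minimize and $v$ maximize $N_0$ on its unit sphere, with signs chosen so that $\langle u,v\rangle\ge0$.

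Choose $y$ with $\langle y,v\rangle=N_0(v)$ and $\langle y,x\rangle\le N_0(x)$ for all $x$. The length of $y$ is at most $N_0(v)$, so $y=N_0(v)v$. Thus $N_0(u+v)\ge\langle y,u+v\rangle\ge N_0(v)$. Lemma A.2 gives $\ell_0\ge d^2/4$.

*The equality case.* If $d=1$, the upper bound gives $\ell_0=1$. For the converse we subdivide an arc, as in Lemma 2.2 of Gowers and Wyczesany (2021).

Suppose $\ell_0=1$, and let $a,u$ be unit vectors at an angle $\phi<\pi/2$. Lemma A.2 with $v=2a\cos\phi-u$ gives $N_0(a)\cos\phi\le N_0(u)$. For arbitrary unit vectors at an angle $\phi$, divide an arc joining them into $j\ge3$ equal parts. This gives $N_0(a)\cos^j(\phi/j)\le N_0(u)$. Letting $j\to\infty$ and exchanging $a$ and $u$ shows that $N_0$ is constant on the sphere. ∎

### A.8 Proof of Corollary 3.7

Let $\hat T$ be the map in Step 2. The function $s\mapsto ss^T/(s^TG_0^{-1}s)^{1/2}$, with value $0$ at $0$, is Lipschitz. By (iii), the pilot average of $\|\hat e_i-e_i\|$ is $o_p(1)$. The law of large numbers and (5) then give $\hat T(G_0)\to G_0$ in probability.

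In particular, the pilot residuals span $\mathbb R^n$ with probability tending to one. On that event, $\hat T$ is a contraction as in Section A.4, and
$$
\Delta(\hat G,G_0)\le2\Delta\{\hat T(G_0),G_0\}=o_p(1).
$$

By (iii) again, $\hat H\to H$ and $m^{-1}\sum\big|t_i-\|LB_{W_b}(X_i)e_i\|\big|\to0$ in probability. Theorem 3.1 therefore applies with
$$
q=\delta+(1-\delta)\frac{\|LB_{W_b}e\|}{E\|LB_{W_b}e\|}.
$$
Bounding $q$ below by its second term gives the first inequality. Theorem 3.4 gives the second. ∎

### A.9 Proof of Theorem 4.1

Put $K=W^{-1}$. Then $H=(\operatorname{tr}K)\Sigma$. Given $e$, the vector $Z^TKe$ is $\mathcal N(0,\|Ke\|^2\Sigma)$. This proves (6). It remains to study the convex function $F(K)=E\|Ke\|$ on positive definite matrices of trace one.

(a) Theorem 3.3 and Lemma A.1(a) give $F(C)\le\|C\|_{G_0}\le\sqrt n\,F(C)$ for all constant matrices $C$. Let $K_0=G_0^{-1}/\operatorname{tr}G_0^{-1}$. If $\operatorname{tr}K=1$, then $\operatorname{tr}\{(K-K_0)G_0K_0\}=0$, so $\|2K_0-K\|_{G_0}=\|K\|_{G_0}$. Hence
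$$
2F(K_0)\le F(K)+F(2K_0-K)\le(1+\sqrt n)F(K).
$$

(b) Work in an orthonormal eigenbasis of $R$. For every diagonal sign matrix $J$, we have $F(JKJ)=F(K)$. Averaging over $J$ shows that the diagonal part of $K$ is at least as good as $K$.

For $K=\operatorname{diag}(k_j)$, $F(K)$ is proportional to
$$
\varphi(s)=EQ^{1/2},\qquad Q=\sum_js_j^2z_j^2,\qquad s_j=k_j\sqrt{\lambda_j}.
$$
Take a minimizer over the simplex $k_j\ge0$, $\sum k_j=1$. By dominated convergence, $\varphi$ is differentiable at $s\ne0$. Its partial derivative $\varphi_j$ vanishes if $s_j=0$. Otherwise $\varphi_j=s_jh_j>0$, where $h_j=E(z_j^2Q^{-1/2})$. The minimizer is therefore interior, and
$$
\sqrt{\lambda_j}\,\varphi_j=k_j\lambda_jh_j\quad\text{does not depend on }j. \tag{10}
$$

Suppose $\lambda_i<\lambda_j$. Then $\varphi_i>\varphi_j$ by (10). Since $\varphi$ is convex and symmetric in its arguments, $s_i>s_j$. Let $Q'$ be $Q$ with $z_i$ and $z_j$ exchanged, so that $Q-Q'=(s_i^2-s_j^2)(z_i^2-z_j^2)$. Then
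$$
h_i-h_j=\tfrac12E\{(z_i^2-z_j^2)(Q^{-1/2}-Q'^{-1/2})\}<0 .
$$
By (10), $k_i\lambda_i>k_j\lambda_j$. With $w_j=1/k_j$, this is the stated inequality.

If $K_1$ and $K_2$ both minimize $F$, equality in the triangle inequality forces $K_1e$ and $K_2e$ to be parallel almost surely. As $e$ has full support, $K_2^{-1}K_1$ is a scalar matrix. The traces agree, so $K_1=K_2$.

(c) Let $\Gamma$ be the gradient of (6) with respect to the symmetric matrix $W$ at $W=R$. It is nonzero, since otherwise convexity of $F$ would make $R$ optimal. The sign symmetry in (b) shows that $\Gamma$ commutes with $R$. Scale invariance gives $\operatorname{tr}(\Gamma R)=0$.

Suppose $\Gamma$ were diagonal in the original coordinates. Then $(\Gamma_{ii}-\Gamma_{jj})R_{ij}=0$ for all $i,j$. Since $R$ has no zero entry, $\Gamma$ would be scalar, and hence zero. So some off-diagonal entry of $\Gamma$ is nonzero, and a small change in that correlation lowers (6).

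If $R$ is exchangeable, uniqueness makes the minimizer invariant under permutations, so it is exchangeable with some parameter $\alpha$. For $\rho>0$, part (b) gives
$$
\frac{1-\alpha}{1+(n-1)\alpha}<\frac{1-\rho}{1+(n-1)\rho},
$$
which means $\alpha>\rho$. ∎

## References

Buzano, M. L. (1974). Generalizzazione della diseguaglianza di Cauchy–Schwarz. *Rend. Sem. Mat. Univ. Politec. Torino* 31, 405–409.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34, 305–334.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *Proceedings of the 47th ACM Symposium on Theory of Computing*, 183–192.

Gowers, W. T. and Wyczesany, K. (2021). A counterexample to a strengthening of a question of Milman. arXiv:2110.03023.

Han, H. and Fu, L. (2023). Optimal subsampling algorithm for the marginal model with large longitudinal data. arXiv:2311.08812.

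Imberg, H., Axelson-Fisk, M. and Jonasson, J. (2023). Optimal subsampling designs. arXiv:2304.03019.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12, 363–366.

Kim, J. K. and Skinner, C. J. (2013). Weighting in survey analysis under informative sampling. *Biometrika* 100, 385–398.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica* 63, 207–212.

Li, C., Zhang, J. and Yuan, X. (2025). Optional subsampling for generalized estimating equations in growing-dimensional longitudinal data. arXiv:2508.20803.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73, 13–22.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *The Annals of Statistics* 4, 51–67.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

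Schildcrout, J. S. and Heagerty, P. J. (2008). On outcome-dependent sampling designs for longitudinal binary response data with time-varying covariates. *Biostatistics* 9, 735–749.

Shan, J., Wang, L. and Wang, H. (2026). Optimal response-free cluster subsampling for longitudinal data under measurement constraints. *Statistica Sinica*, doi:10.5705/ss.202026.0022.

Ting, D. and Brochu, E. (2018). Optimal subsampling with influence functions. *Advances in Neural Information Processing Systems* 31.

Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association* 113, 829–844.

Wang, Z., Wang, H. and Ravishanker, N. (2023). Subsampling in longitudinal models. *Methodology and Computing in Applied Probability* 25, 35.

Young, E. H. and Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. *Journal of the Royal Statistical Society, Series B* 86. arXiv:2307.11401.

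Yu, J., Wang, H., Ai, M. and Zhang, H. (2022). Optimal distributed subsampling for maximum quasi-likelihood estimators with massive data. *Journal of the American Statistical Association* 117, 265–276.
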